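# A Short Convergence Proof for Truncated Partial Linearization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Patriksson's convergence theorem for truncated partial linearization. A continuously differentiable, pseudo-convex function is minimized over a compact convex set, using exact line searches. Each convex subproblem receives any finite, positive number of steps of a descent algorithm whose map is closed, jointly in the point moved and the point of linearization. The theorem states that all accumulation points are optimal. Our proof measures the inner iterates by one fixed convex function and passes to the limit in a single inner step. It requires no convergence result for the exact algorithm, no composition of maps, no division into cases, and no continuity of the subproblem objective in the point of linearization.

**Keywords:** *Transportation, Mathematical Programming, Truncated Algorithms*

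## 1 Introduction

Under separable, increasing travel costs, the equilibrium flows of a traffic network solve a convex program [2]. Such programs are large, and they are usually treated by solving a sequence of easier problems. The Frank-Wolfe method [4] obtains these by linearizing the whole objective, while *partial linearization* methods [6, 9] leave a convex part of it intact. Patriksson [8] shows that Newton, projection and Jacobi type methods for traffic assignment all arise in this way.

In computations, the work on a subproblem is often stopped after a few steps (e.g. [3]). The main convergence result proved in [8], its Theorem 3.3, justifies this practice: if the inner method is a descent algorithm with a closed map, then the number of steps is immaterial, as long as one is taken. The proof given there builds on the analysis of the exact algorithm [9] and on the calculus of closed maps [1], and has two cases according to the growth of the step counts.

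The framework is developed further in [10], under the name *cost approximation*. More recently, Lee and Wright [7] analyze quadratic subproblems solved to a fixed relative accuracy. Yang *et al.* [12] allow any finite number of inner descent steps in a block method with strictly convex subproblems.

In this paper we prove the theorem of [8] directly from the definitions. We fix an accumulation point and evaluate the inner iterates of all nearby iterations by the objective of the subproblem *at that point*. By this measure, the line searches force the inner runs to make no progress in the limit. Each run then contains a single step that makes no progress either, at the same level, and closedness is applied to that step alone.

The treatment of the line search is classical (e.g. [13, 9]), and the use of closedness together with strict descent is due to Zangwill [13]. Judging a perturbed iteration by the descent function of the unperturbed one is familiar from stability theory; see Kellett and Teel [5]. Our contribution is to use this device, with the selection of one step, to remove both the number of inner steps and the varying objectives from the analysis.

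Section 2 states the algorithm and the assumptions. Section 3 contains the proof and compares it with other arguments. Section 4, on which the proof does not depend, examines the closedness assumption. Section 5 concludes.

## 2 The truncated partial linearization algorithm

Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and consider

**[P]** $$\min_{x\in X}\ T(x).$$

The objective is continuously differentiable and *pseudo-convex*, i.e., for $x,y\in X$, the inequality $\nabla T(y)^{\mathrm T}(x-y)\ge0$ implies $T(x)\ge T(y)$.

For each $y\in X$, let $\Phi(\cdot,y)$ be convex and continuously differentiable. Linearizing $T-\Phi(\cdot,y)$ at $y$ gives the subproblem

**[SUB($y$)]** $$\min_{x\in X}\ S(x,y),$$

where

$$S(x,y)=\Phi(x,y)+T(y)-\Phi(y,y)+\left[\nabla T(y)-\nabla_x\Phi(y,y)\right]^{\mathrm T}(x-y).$$

By inspection,

$$S(\cdot,y)\text{ is convex and differentiable, and }\ \nabla_xS(y,y)=\nabla T(y). \tag{2.1}$$

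Let $A(v,y)\subseteq X$ be the nonempty set of possible results of one step of the inner algorithm, applied to [SUB($y$)] from $v\in X$. That it is a *descent algorithm with closed algorithmic map* means the following.

**(A1)** If $w\in A(v,y)$, then $S(w,y)\le S(v,y)$, and the inequality is strict unless $v$ solves [SUB($y$)].

**(A2)** If $w_i\in A(v_i,y_i)$ and $(v_i,y_i,w_i)\to(v,y,w)$, then $w\in A(v,y)$.

Note that $y$ varies in (A2). This is how closedness is used in [8], where the limit is taken over a sequence of different subproblems. Closedness for each fixed $y$ would not suffice (Example 4.1).

Starting from $x^{(0)}\in X$, iteration $l$ has two phases.

1. *(Truncated subproblem.)* Set $z_0=x^{(l)}$, choose $z_j\in A(z_{j-1},x^{(l)})$ for $j=1,\dots,k^{(l)}$, and let $\bar x^{(l)}$ be the last of these points.

2. *(Line search.)* Choose $x^{(l+1)}\in X$ such that
$$T(x^{(l+1)})\le T\big(x^{(l)}+t(\bar x^{(l)}-x^{(l)})\big),\qquad\forall t\in[0,1]. \tag{2.2}$$

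An exact line search satisfies (2.2), whether it is made over the segment or over the whole feasible part of the ray. The numbers $k^{(l)}$ may result from any stopping rule.

## 3 Global convergence

### 3.1 The proof

The step to which closedness will be applied is selected by the following observation.

**Lemma 3.1** *Let $\varepsilon>0$ and $k\ge1$, and let $a_0,\dots,a_k$ be real numbers with $a_0<\varepsilon$ and $a_k>-\varepsilon$. Then $a_{j-1}<\varepsilon$ and $a_j>-\varepsilon$ for some $j\in\{1,\dots,k\}$.*

**Proof** Take the least $j\ge1$ with $a_j>-\varepsilon$. Either $j=1$ or $a_{j-1}\le-\varepsilon$. □

**Theorem 3.1** (Patriksson [8, Theorem 3.3]) *Let $X$, $T$ and $\Phi$ be as in Section 2, let $A$ satisfy* (A1) *and* (A2)*, and let $1\le k^{(l)}<\infty$ for all $l$. Then every accumulation point $x^*$ of $\{x^{(l)}\}$ is an optimal solution to* [P].

**Proof** By compactness, there is a subsequence $L$ along which $x^{(l)}\to x^*$ and $\bar x^{(l)}\to\bar x\in X$. Define

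$$\psi(x)=S(x,x^*)-S(\bar x,x^*).$$

By (2.1), $\psi$ is convex and differentiable, with $\nabla\psi(x^*)=\nabla T(x^*)$.

Taking $t=0$ in (2.2) shows that $\{T(x^{(l)})\}$ is nonincreasing, so $T(x^*)\le T(x^{(l+1)})$ for all $l$. In the limit along $L$, (2.2) therefore gives $T(x^*)\le T(x^*+t(\bar x-x^*))$ for all $t\in[0,1]$. Hence $\nabla T(x^*)^{\mathrm T}(\bar x-x^*)\ge0$, and the convexity of $\psi$ yields

$$\psi(x^*)\le\psi(\bar x)=0. \tag{3.1}$$

Given $\varepsilon>0$, we can thus choose $l\in L$ with $\|x^{(l)}-x^*\|<\varepsilon$, $\psi(x^{(l)})<\varepsilon$ and $\psi(\bar x^{(l)})>-\varepsilon$. Lemma 3.1, applied to the values $a_j=\psi(z_j)$ in iteration $l$, provides consecutive inner iterates $v_\varepsilon,w_\varepsilon$ with

$$w_\varepsilon\in A(v_\varepsilon,x^{(l)}),\qquad\psi(v_\varepsilon)<\varepsilon,\qquad\psi(w_\varepsilon)>-\varepsilon.$$

Let $\varepsilon\to0$ along a sequence for which $(v_\varepsilon,w_\varepsilon)$ converges in $X\times X$, say to $(v,w)$. By (A2),

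$$w\in A(v,x^*),\qquad\psi(v)\le0\le\psi(w).$$

By (A1), this is possible only if $\psi(v)=\psi(w)=0$ and $v$ minimizes $\psi$ over $X$. The minimum is therefore zero, and by (3.1) it is attained at $x^*$. Consequently,

$$\nabla T(x^*)^{\mathrm T}(x-x^*)=\nabla\psi(x^*)^{\mathrm T}(x-x^*)\ge0,\qquad\forall x\in X,$$

and $x^*$ solves [P] by pseudo-convexity. □

Since $\psi(\bar x)=0$, the point $\bar x$ solves [SUB($x^*$)] exactly, as is also remarked in [8]. Pseudo-convexity enters only in the last line; without it, $x^*$ is still a stationary point. The further assumption of [8] that $\Phi$ is continuous in $y$ has not been used.

### 3.2 Comparison with other arguments

The proof in [8] starts from a descent lemma and a limit relation taken from the proof of [9, Theorem 2.2], and then passes to the limit in the subproblem objectives. If $k^{(l)}\to\infty$, it appeals to the convergence theorem for the exact algorithm, a step that calls for some uniformity in the convergence of the inner method as the subproblem changes. Otherwise it extracts a subsequence with constant $k^{(l)}$, and uses the closedness of composite maps [1] and the optimality test [9, Theorem 2.1]. Of these ingredients we retain only the limit relation for the line search and the optimality test, both proved above. Lemma 3.1 takes the place of the rest.

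The shortest alternative known to us is the standard comparison with the *first* inner step, in the spirit of Zangwill's spacer steps [13]. One writes

$$\nabla T(x^{(l)})^{\mathrm T}(\bar x^{(l)}-x^{(l)})\le S(\bar x^{(l)},x^{(l)})-T(x^{(l)})\le S(z_1,x^{(l)})-T(x^{(l)})$$

and takes limits. This also avoids cases, and it needs closedness only at points with $v=y$. However, both arguments of $S$ now move, so one must control the limits of $\Phi(z_1,x^{(l)})$, $\Phi(x^{(l)},x^{(l)})$ and $\nabla_x\Phi(x^{(l)},x^{(l)})$. The theorem in [8] assumes continuity of $\Phi$ in each argument separately, and says nothing of the dependence of $\nabla_x\Phi$ on $y$. A complete proof along these lines therefore needs an additional continuity lemma, such as the one derived in Section 4 from theorems on sequences of convex functions and their gradients. In Section 3.1 the second argument of $S$ never moves, and no such lemma is needed.

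## 4 The closedness assumption

We first show that the theorem is false if closedness is required only for each subproblem separately.

**Example 4.1** Let $X=\{x\in\mathbb R^2:\|x\|\le2\}$ and $T(x)=\Phi(x,y)=\frac12\|x\|^2$, so that $S(x,y)=T(x)$. Put $c(y)=(1+\|y\|)/(2\|y\|)$ if $\|y\|>1$, and $c(y)=\frac12$ otherwise. Let $R(y)$ be the rotation through the angle $\arccos c(y)$, and let

$$A(v,y)=\{c(y)R(y)v\}.$$

Since $0<c(y)<1$, (A1) holds. Each map $A(\cdot,y)$ is linear, and hence closed.

For $v\ne0$, the point $w\in A(v,y)$ satisfies $w^{\mathrm T}(w-v)=0$, so it is the unique minimizer of $T$ on the line through $v$ and $w$. With $k^{(l)}=1$ and exact line searches we thus have $x^{(l+1)}=\bar x^{(l)}$. If $\|x^{(0)}\|=2$, then $\|x^{(l)}\|=1+2^{-l}$, and no accumulation point is optimal.

Two other forms of the closedness assumption are in use. Zangwill [13] requires it only outside the solution set. In the proof in [8], an inner step is described as a closed direction finding map followed by a line search. We show that Theorem 3.1 covers both forms when $\Phi$ has the continuity assumed in [8], which we state with its domain made explicit.

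**(H)** There is an open convex set $U\supseteq X$ such that $\Phi(\cdot,y)$ is convex and continuously differentiable on $U$ for each $y\in X$, and $\Phi(x,\cdot)$ is continuous on $X$ for each $x\in U$.

We use the following fact [11, Theorems 10.8 and 25.7]. If finite, differentiable convex functions on an open convex set converge pointwise to a finite, differentiable convex function, then the functions and their gradients converge uniformly on compact subsets. Applied to $\Phi(\cdot,y_i)$ with $y_i\to y$, this shows that under (H) both $S$ and $\nabla_xS$ are continuous on $X\times X$.

**Proposition 4.1** *Let $X$ and $T$ be as in Section 2, and assume* (H).

(a) *Suppose that $A$ satisfies* (A1)*, and that the implication in* (A2) *holds whenever $v$ does not solve* [SUB($y$)]*. Then the map whose graph is the closure of the graph of $A$ satisfies* (A1) *and* (A2).

(b) *Let $C$ be a map from $X\times X$ to the nonempty subsets of $X$, with closed graph. Suppose that $\nabla_xS(v,y)^{\mathrm T}(p-v)<0$ for all $p\in C(v,y)$ whenever $v$ does not solve* [SUB($y$)]*. Let $A(v,y)$ consist of all $w\in X$ such that, for some $p\in C(v,y)$,*
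$$S(w,y)\le S(v+t(p-v),y),\qquad\forall t\in[0,1]. \tag{4.1}$$
*Then $A$ satisfies* (A1) *and* (A2).

**Proof** (a) The enlarged map satisfies (A2) by construction, and the inequality $S(w,y)\le S(v,y)$ extends to it by continuity. If $v$ does not solve [SUB($y$)], no point is added to $A(v,y)$, so the inequality remains strict.

(b) Taking $t=0$ in (4.1), or a small $t>0$ when $v$ is not a solution, gives (A1). For (A2), let $p_i\in C(v_i,y_i)$ correspond to $w_i$. A subsequence of $\{p_i\}$ converges to some $p\in C(v,y)$, and (4.1) is preserved in the limit for each $t$. □

In both cases every step of the given inner method is a step of a map satisfying (A1) and (A2), so Theorem 3.1 applies. The truncated Frank-Wolfe method is the instance

$$C(v,y)=\arg\min_{p\in X}\ \nabla_xS(v,y)^{\mathrm T}p$$

of (b). This map is closed because $\nabla_xS$ is continuous, and it has the required descent property because $S(\cdot,y)$ is convex.

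## 5 Conclusions and further research

The convergence theorem for truncated partial linearization follows from two facts about the subproblem at an accumulation point: its objective is convex, and its gradient there agrees with that of $T$. Once all inner iterates are measured by this one function, a single step from each run suffices, however long the runs are.

For asymmetric traffic equilibria, line searches are made on gap functions [8, Section 5.3], whose evaluation itself requires the solution of a subproblem. Our proof does not cover that situation. It would be of interest to know whether the same selection of one step simplifies the analysis of truncated methods there.
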